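# The best mode-dispersion kernel for a given density and the price of bias reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest mean integrated squared error (MISE) that an associated kernel estimator can have at a given density $f$. The kernel is non-random and carried by the support of $f$, but may depend on $f$ and on the sample size $n$. If $f$ is continuous, with finitely many strictly monotone pieces and power-type extrema, the infimum over all unimodal kernels with mode at the target is equivalent to $C(f)\,n^{-1}\log n$, with an explicit constant. We then bound by $\varepsilon_n=o(\log^{-2}n)$, away from the edges, the gap between the mean of the kernel and the target. For a positive, non-affine $\mathscr C^2$ density with nondegenerate critical points on a compact interval, the infimum then has order $\min(n^{-4/5},n^{-1}\varepsilon_n^{-1/2})$, and we find its exact constant. For such densities the usual bias reduction, which cancels the gap, multiplies the best attainable MISE by a factor of order $n^{1/5}/\log n$. Finally, we construct oscillating densities for which the mode constraint itself costs a power of $n$.

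**Résumé.** Nous étudions la plus petite erreur quadratique moyenne intégrée d'un estimateur à noyau associé non aléatoire, pour une densité fixée. Sous des hypothèses de monotonie par morceaux et de régularité aux extrema, elle équivaut à $C(f)\,n^{-1}\log n$ pour les noyaux mode-dispersion. Pour une densité positive, régulière, non affine et non dégénérée sur un compact, le centrage du noyau ramène la vitesse à $n^{-4/5}$. Les constantes sont explicites.

**Key words:** Associated kernel; contact set; lower bound; oracle risk; unimodal kernel.

**AMS 2010 Mathematics Subject Classification:** Primary 62G07; Secondary 62G20.

## 1. Introduction

Consider a sample $X_1,\dots,X_n$ drawn independently from a bounded probability density function (p.d.f.) $f$ on a closed interval $\mathbb T\subseteq\mathbb R$. An associated kernel estimator of $f$ has the form

$$\widehat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i),\qquad x\in\mathbb T,\tag{1}$$

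where the p.d.f. $K_{x,h}$ concentrates at the target $x$ as $h\to0$. The beta and gamma kernels of Chen (1999, 2000) are the best known examples. Libengué Dobélé-Kpoka and Kokonendji (2017), hereafter LK, give a general construction in two stages. Their mode-dispersion principle places the *mode* of a unimodal p.d.f. at $x$. Their bias reduction then places its *mean* at $x$, except near the edges. They also pose the choice of the kernel as the minimization of an asymptotic MISE. It is natural to ask how small the MISE can be made at each stage.

For convolution kernels, the best choice at a given density goes back to Watson and Leadbetter (1963), and the best nonnegative shape to Epanechnikov (1969). For kernels varying with the target, see Terrell and Scott (1992). Hazelton (1998) and Sain and Scott (2002) showed that a fixed local bandwidth can cancel the bias at certain targets, typically where $f$ is convex, which gives the pointwise rate $1/n$ there. Location shifts depending on $f$ raise the order of the bias; see Samiuddin and El-Sayyad (1990) and Hall and Minnotte (2002). Hoffmann and Jones (2015) describe asymmetric kernels through such shifts, and Igarashi and Kakizawa (2014) optimize the parametrization within particular families. The lower bounds of Bertin and Klutchnikoff (2011) and Ouimet (2026) concern the maximal risk of one type of kernel, beta or gamma. To our knowledge, the exact order of the best MISE at an individual density has not been determined for either stage of LK.

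The purpose of this paper is to find these orders, together with their constants. There are three main results.

* For continuous, piecewise strictly monotone densities with power-type extrema, the best mode-dispersion kernel has MISE equivalent to $C(f)\,n^{-1}\log n$. Only those extrema count whose height is not the average of $f$ over an interval containing them (Proposition 3).
* For positive, non-affine $\mathscr C^2$ densities with nondegenerate critical points on a compact interval, we find the exact trade-off between the MISE and the shift of the mean. No kernel beats $n^{-4/5}$ without the shift that bias reduction removes (Proposition 4).
* On $[0,1]$, a Hölder density with infinitely many oscillations can make mode-dispersion kernels worse than other associated kernels by a power of $n$ (Proposition 5).

These are oracle results. The lower bounds hold for every non-random kernel on $\mathbb T$ and every non-random bandwidth, global or local. The kernels attaining them depend on $f$: they show that the bounds are sharp and are not practical procedures.

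Section 2 introduces the classes of kernels and the extremal shapes. Section 3 states and proves the main results. Section 4 treats some examples and Section 5 concludes. A table of constants follows the references.

## 2. Classes of continuous associated kernels

We first fix the notation and give an elementary bound. We then describe the shapes that are optimal near an extremum.

### 2.1. Definitions and first bounds

Throughout, kernels put no mass outside $\mathbb T$, and $\mathcal Z$ denotes a random variable whose p.d.f. is the kernel under consideration. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1** (LK). A family $K_{x,h}$ of p.d.f.s is an *associated kernel* if, for each $x$, the support of $K_{x,h}$ contains $x$, and both $A=\mathbb E(\mathcal Z)-x$ and $B=Var(\mathcal Z)$ tend to $0$ with $h$.

**Definition 2.** Let $\mathcal K_x$ be the set of all p.d.f.s on $\mathbb T$. Let $\mathcal M_x$ be the set of those that are nondecreasing to the left of $x$ and nonincreasing to its right. An associated kernel with $K_{x,h}\in\mathcal M_x$ for all $x,h$ is called a *mode-dispersion kernel*.

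The principle of LK always produces kernels in $\mathcal M_x$. Definition 2 does not restrict the type to a named parametric family. The letter $\mathcal P$ stands for either $\mathcal K$ or $\mathcal M$.

If the kernel $K$ is used at $x$, the bias is $\beta=\mathbb Ef(\mathcal Z)-f(x)$ and

$$MSE_n(x,K)=\beta^2+\frac1n\int K^2f-\frac1n\{\mathbb Ef(\mathcal Z)\}^2.\tag{2}$$

The subtracted term is at most $\|f\|_\infty^2/n$. We study

$$\rho_n(x)=\inf_{K\in\mathcal P_x}MSE_n(x,K),\qquad R_n^{\mathcal P}(f)=\int_{\mathbb T}\rho_n(x)\,dx.$$

**Remark 1.** The following facts will be used freely.

(i) $R_n^{\mathcal P}(f)$ is the infimum of the MISE over measurable families $K_x\in\mathcal P_x$, and the same holds under further Borel constraints on $(x,K)$. Indeed, the infimum of a nonnegative Borel function over the sections of a Borel subset of $\mathbb T\times L^1(\mathbb T)$ is Lebesgue measurable, and measurable selections approach it arbitrarily closely (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50).

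(ii) A sequence of families with $\mathbb E(\mathcal Z-x)^2\to0$ for each $x$ yields an associated kernel, on indexing by $n=\lceil1/h\rceil$. If needed, we mix in a narrow triangular p.d.f. peaked at $x$, symmetric when $x$ is interior. This puts $x$ in the support and, in $\mathcal M_x$, makes it the only mode. The weight can be taken so small that the change in the MISE is negligible.

(iii) A *window at $x$* is a compact interval $I\subseteq\mathbb T$ of positive length containing $x$. By Khintchine's theorem, every $K\in\mathcal M_x$ is a mixture of uniform p.d.f.s on windows having $x$ as an endpoint; see Dharmadhikari and Joag-Dev (1988).

Write $f_I$ for the average of $f$ over $I$. The uniform p.d.f. on a window $I$ at $x$ belongs to $\mathcal M_x$ and satisfies

$$MSE_n\le\{f_I-f(x)\}^2+\frac{f_I}{n|I|}.\tag{3}$$

We call the window *unbiased* if $f_I=f(x)$.

**Proposition 1.** *(i) If $g$ is bounded and monotone on $(x-\ell,x+\ell)\subseteq\mathbb T$, some window $I$ at $x$ of length $\ell$ has $g_I=g(x)$.*

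*(ii) Let $\mathbb T=[0,1]$ be partitioned into $k$ intervals on each of which $g$ is monotone, and let $\sup|f-g|\le\delta$. Then*

$$R_n^{\mathcal M}(f)\le4\delta^2+\frac{2k\|f\|_\infty}{n}\left(\log n+\|f\|_\infty+1\right).$$

**Proof.** The value $g(x)$ lies between the averages of $g$ over $[x-\ell,x]$ and $[x,x+\ell]$. Sliding one window to the other proves (i).

For (ii), let $d(x)$ be the distance from $x$ to the endpoints of the pieces. If $d(x)\ge1/n$, apply (i) with $\ell=d(x)$. By (3), the MSE is at most $4\delta^2+\|f\|_\infty/\{nd(x)\}$, and $\int_{d\ge1/n}dx/d(x)\le2k\log n$. The other targets have measure at most $2k/n$, and a window of length $1/n$ gives them an MSE of at most $\|f\|_\infty^2+\|f\|_\infty$. ■

### 2.2. Extremal kernels

Near an extremum of order $p>0$, we shall rescale so that the extremum is at $0$ and the target at $1$. Put $D=[0,\infty)$ and $\nu=1$ for an extremum at an edge, and $D=\mathbb R$ and $\nu=2$ for an interior one.

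For $\mathcal P=\mathcal K$, let $\varphi(u)=|u|^p$ on $D$. For $\mathcal P=\mathcal M$, let $\varphi$ equal $|u|^p$ outside an interval $J$, and equal on $J$ the average $\gamma$ of $|u|^p$ over $J$. This is the pooling operation of isotonic regression. The interval is chosen as follows.

* At an edge, $J=[0,1]$.
* In the interior, $J=[-u_0,1]$, where $u_0\in(0,1)$ solves $pu_0^{p+1}+(p+1)u_0^p=1$. This equation says that $\gamma=u_0^p$.

For $\mu>1$, define on $D$

$$G_\mu=(\mu-\varphi)_+,\qquad L_\mu=\frac{G_\mu}{\int G_\mu},\qquad m(\mu)=\int|u|^pL_\mu(u)\,du.$$

When $\mathcal P=\mathcal M$, the p.d.f. $L_\mu$ is unimodal with mode $1$. Finally, set

$$\kappa=\sup_{\mu>1}\frac{(\mu-1)^2}{\int G_\mu^2},\qquad c_{\mathcal P}(p,\nu)=\frac{\nu\kappa}{2p+1}.\tag{4}$$

**Proposition 2.** *The function $m$ is continuous and strictly increasing. The supremum in (4) is attained at a point $\lambda>1$ such that $m(\lambda)=1$ and $\int L_\lambda^2=\kappa$. Let $U$ be a random variable in $D$, whose p.d.f. is nondecreasing on $J$ if $\mathcal P=\mathcal M$. Then*

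$$\mathbb EG_\lambda(U)\ge\lambda-\mathbb E\min(|U|^p,\lambda).\tag{5}$$

**Proof.** Put $S_j(\mu)=\int G_\mu^j$ for $j=1,2$, and $S_0(\mu)=|\{G_\mu>0\}|$. Then $S_2'=2S_1$ and $S_1'=S_0$. Since $G_\mu$ is constant on the pooled interval, $m=\int\varphi L_\mu=\mu-S_2/S_1$. Hence $m'=S_0S_2/S_1^2-1$, which is positive by the Cauchy–Schwarz inequality.

The ratio in (4) tends to $0$ as $\mu\to1$ and as $\mu\to\infty$, so it has a maximizer $\lambda$. There $S_2=(\lambda-1)S_1$. This gives $m(\lambda)=1$ and $\int L_\lambda^2=S_2/S_1^2=\kappa$.

For $\mathcal P=\mathcal K$, (5) is an equality. For $\mathcal P=\mathcal M$, its left side minus its right side is $\mathbb E\{(|U|^p-\gamma)\mathbb 1_J(U)\}$. On $J$, the function $|u|^p-\gamma$ has integral zero and changes sign once, from negative to positive. Its integral against a nondecreasing function is therefore nonnegative. ■

The constants are easy to compute, because

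$$\int G_\mu^2=\frac{2\nu p^2\,\mu^{2+1/p}}{(p+1)(2p+1)}-\int_D\{|u|^p-\varphi(u)\}^2du.$$

In particular $c_{\mathcal K}(p,\nu)=2(p+1)(2p+1)^{-2-1/p}$. Some values are given in Table 1.

## 3. Best associated kernel density estimators

### 3.1. Piecewise monotone densities

We use the following assumption.

**(H)** The p.d.f. $f$ is continuous, and $\mathbb T$ is a finite union of intervals on each of which $f$ is strictly monotone. Let $\Xi$ be the set of its points of local extremum, the finite endpoints of $\mathbb T$ included. For each $\xi\in\Xi$ with $f(\xi)>0$, there are $a_\xi,p_\xi>0$ such that $|f(x)-f(\xi)|\sim a_\xi|x-\xi|^{p_\xi}$ as $x\to\xi$.

The interval $\mathbb T$ may be unbounded. Every nonconstant analytic density on a compact interval satisfies (H), as do the normal, exponential, lognormal and Cauchy densities. Define

$$\mathcal E_{\mathcal M}=\{\xi\in\Xi:\ f(\xi)>0\text{ and no window at }\xi\text{ is unbiased}\},$$

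$$\mathcal E_{\mathcal K}=\{\xi\in\Xi:\ f(\xi)>0\text{ and }f(\xi)\in\{\inf f,\sup f\}\}.$$

Both sets contain the global maximizers of $f$. With $\nu_\xi=1$ at an edge and $\nu_\xi=2$ otherwise, put

$$C_{\mathcal P}(f)=\sum_{\xi\in\mathcal E_{\mathcal P}}c_{\mathcal P}(p_\xi,\nu_\xi)\,f(\xi)>0.$$

**Proposition 3.** *Assume (H). If $\mathcal P=\mathcal K$, assume also that $f$ takes different values at different points of $\mathcal E_{\mathcal K}$. Then*

$$R_n^{\mathcal P}(f)\sim C_{\mathcal P}(f)\,\frac{\log n}{n}.$$

*This value is attained asymptotically by an associated kernel of the class $\mathcal P$.*

**Proof.** Let $d(x)$ be the distance from $x$ to $\Xi$, and let $\eta_n=(\log n)^{-1/2}$.

In the first two steps we fix $\xi\in\mathcal E_{\mathcal P}$ and write $a,p$ for $a_\xi,p_\xi$. By reflection it is enough to treat targets $x=\xi+r$ with $r>0$. Put $r_n=n^{-1/(2p+1)}$. Let $g=\pm\{f(\xi)-f\}$, with the sign chosen so that $g(t)\sim a|t-\xi|^p$ near $\xi$.

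*First step: lower bound near $\xi$.* Fix a small $\eta>0$. Choose $\delta>0$ such that $g(t)$ lies between $(1-\eta)a|t-\xi|^p$ and $(1+\eta)a|t-\xi|^p$ for $|t-\xi|\le\delta$. Let $U=(\mathcal Z-\xi)/r$. We claim that, for small $r$ and every $K\in\mathcal P_x$,

$$\mathbb Eg(\mathcal Z)\ge(1-\eta)\,ar^p\,\mathbb E\min(|U|^p,\lambda).\tag{6}$$

Note that if $\mathbb T$ is unbounded, then $f$ tends to $0$ at infinity. In that case $\xi$ must be a local maximum, and $g$ tends to $f(\xi)>0$.

For $\mathcal P=\mathcal K$, the function $g$ is bounded away from $0$ on $\{|t-\xi|\ge\delta\}$. So the inequality between the integrands in (6) holds pointwise once $r$ is small.

For $\mathcal P=\mathcal M$, it suffices by Remark 1(iii) to check (6) for the uniform p.d.f. between $x$ and a point $t$. If $|t-\xi|\le\delta$, it again holds pointwise. For the other values of $t$, observe that the windows at $\xi$ form a connected set, on which $g_I$ is continuous and never zero. Hence $g_I>0$ for all of them. By compactness and the behavior at infinity, the average of $g$ between $\xi$ and $t$ is bounded away from $0$ for $|t-\xi|\ge\delta$. Moving the endpoint from $\xi$ to $x$ changes this average by $O(r)$, uniformly in $t$, while the right side of (6) is $O(r^p)$. The claim follows.

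Suppose now that $|\beta|\le\eta ar^p$. Then $\mathbb Eg(\mathcal Z)\le g(x)+|\beta|\le(1+2\eta)ar^p$, and (5) and (6) give

$$\mathbb EG_\lambda(U)\ge\lambda-\frac{1+2\eta}{1-\eta}.$$

The function $t\mapsto G_\lambda\{(t-\xi)/r\}$ vanishes outside $N=\{t\in\mathbb T:|t-\xi|\le\lambda^{1/p}r\}$, and $f\ge(1-\eta)f(\xi)$ on $N$ for small $r$. By the Cauchy–Schwarz inequality,

$$\int K^2f\ge(1-\eta)f(\xi)\int_NK^2\ge(1-\eta)f(\xi)\,\frac{\{\mathbb EG_\lambda(U)\}^2}{r\int G_\lambda^2}\ge(1-C\eta)\frac{\kappa f(\xi)}r.$$

If instead $|\beta|>\eta ar^p$, then $\beta^2\ge\kappa f(\xi)/(nr)$ as soon as $r/r_n$ is large. Since $\eta$ is arbitrary, (2) yields

$$\rho_n(\xi+r)\ge\{1-o(1)\}\frac{\kappa f(\xi)}{nr}\qquad\text{uniformly for }r_n\log n\le r\le\eta_n.$$

The integral of $1/r$ over this range is equivalent to $(\log n)/(2p+1)$. Summing over the $\nu_\xi$ sides of each $\xi\in\mathcal E_{\mathcal P}$ proves the lower bound.

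*Second step: upper bound near $\xi$.* For small $r$ and $\mu$ near $\lambda$, the kernel $K(t)=r^{-1}L_\mu\{(t-\xi)/r\}$ belongs to $\mathcal P_x$. The ratio $\mathbb Eg(\mathcal Z)/g(x)$ is continuous in $\mu$ and tends to $m(\mu)$ as $r\to0$. By Proposition 2 and the intermediate value theorem, this ratio equals $1$ for some $\mu=\mu(r)\to\lambda$. The corresponding kernel is exactly unbiased, so

$$\rho_n(\xi+r)\le\frac1n\int K^2f=\{1+o(1)\}\frac{\kappa f(\xi)}{nr}$$

as $r\to0$, uniformly in $n$. We use this kernel for $r_n\le r\le\eta_n$.

For $r<r_n$ we use the window $[\xi,\xi+r_n]$. By (3), these targets contribute $O(r_n^{2p+1}+1/n)=O(1/n)$. The total matches the lower bound.

*Third step: the remaining targets contribute $o(n^{-1}\log n)$.* If $d(x)\ge\eta_n$, Proposition 1(i) gives an unbiased window of length $\eta_n$. By (3), these targets contribute at most $1/(n\eta_n)$.

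Next let $x$ be within $\eta_n$ of a point $\xi\in\Xi$ with $f(\xi)=0$. Use an unbiased window of length $d(x)$ if $d(x)\ge1/n$, and any window of length $1/n$ otherwise. The contribution is at most $O(1/n)+n^{-1}\int f/d$, the integral being over $1/n\le|x-\xi|\le\eta_n$. This is $o(n^{-1}\log n)$ because $f$ is continuous at $\xi$.

Finally, let $x$ be within $\eta_n$ of a point $\xi\in\Xi\setminus\mathcal E_{\mathcal P}$ with $f(\xi)>0$. Say that $\xi$ is a local maximum, the other case being symmetric. A fixed small neighborhood $I'$ of $\xi$ in $\mathbb T$ has $f_{I'}<f(x)$ for large $n$. There is also an interval $I_x$, of length bounded below, with $f_{I_x}\ge f(x)$:

* For $\mathcal P=\mathcal K$, take a fixed interval on which $f>f(\xi)$.
* For $\mathcal P=\mathcal M$, take the convex hull of $x$ and a fixed unbiased window at $\xi$. The added part lies between $x$ and $\xi$, where $f\ge f(x)$.

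Some mixture of the uniform p.d.f.s on $I'$ and $I_x$ is then unbiased. It lies in $\mathcal P_x$ and is uniformly bounded, so its MSE is $O(1/n)$.

For a fixed $x\notin\Xi$, the kernel we have used is eventually a window of length $\eta_n$. Use such a window on $\Xi$ as well. By Remark 1(ii), we obtain an associated kernel. ■

### 3.2. Price of the reduction of bias

Let now $\mathbb T=[t_1,t_2]$. Take sequences $\varepsilon_n\ge0$ and $\alpha_n\ge1/n$, both tending to $0$. Denote by $R_n^{\mathcal P}(f;\varepsilon_n)$ the infimum of the MISE over the class $\mathcal P$ under the constraint

$$|A|\le\varepsilon_n\qquad\text{for all targets }x\in(t_1+\alpha_n,\,t_2-\alpha_n).\tag{7}$$

The modified kernels of LK satisfy (7) with $\varepsilon_n=0$. Narrower boundary regions can only increase the infimum.

The gap between $f$ and its tangent at $x$ is $\psi_x(t)=f(x)+f'(x)(t-x)-f(t)$. Define

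$$\Psi_x^{\mathcal K}(t)=\psi_x(t),\qquad\Psi_x^{\mathcal M}(t)=\frac1{t-x}\int_x^t\psi_x(u)\,du,$$

with $\Psi_x^{\mathcal M}(x)=0$. The *contact set* of the class $\mathcal P$ is

$$\Gamma_{\mathcal P}=\{x\in\mathbb T:\ \Psi_x^{\mathcal P}\ge0\text{ on }\mathbb T\ \text{ or }\ \Psi_x^{\mathcal P}\le0\text{ on }\mathbb T\}.$$

These sets are closed and $\Gamma_{\mathcal K}\subseteq\Gamma_{\mathcal M}$. Inside $\mathbb T$, the set $\Gamma_{\mathcal K}$ consists of the points where $f$ touches its concave or its convex envelope. With $\kappa_0=3/(5\sqrt5)$, put

$$Q_n(x;q)=\inf_{\sigma>0}\left[\left\{\frac{q\sigma^2}2-\varepsilon_n|f'(x)|\right\}_+^2+\frac{\kappa_0f(x)}{n\sigma}\right],\qquad Q_n(x)=Q_n(x;|f''(x)|).\tag{8}$$

We say that $f$ *has no tie for $\mathcal K$* if its maximum and its minimum are each attained once. It *has no tie for $\mathcal M$* if every local maximum (minimum) $\xi\notin\mathcal E_{\mathcal M}$ has a window with average strictly above (below) $f(\xi)$.

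**Proposition 4.** *Let $f\in\mathscr C^2([t_1,t_2])$ be positive and not affine, with $|f'|+|f''|>0$ everywhere.*

*(i) If $\varepsilon_n\log^2n\to0$, then*

$$R_n^{\mathcal P}(f;\varepsilon_n)\sim\int_{\Gamma_{\mathcal P}}Q_n(x)\,dx\asymp\min\left(n^{-4/5},\,n^{-1}\varepsilon_n^{-1/2}\right).$$

*In particular, within this range,*

$$R_n^{\mathcal P}(f;\varepsilon_n)\sim\frac54\left(\frac{\kappa_0}{n}\right)^{4/5}\int_{\Gamma_{\mathcal P}}f^{4/5}|f''|^{2/5}\qquad\text{if }n^{2/5}\varepsilon_n\to0,\tag{9}$$

$$R_n^{\mathcal P}(f;\varepsilon_n)\sim\frac{\kappa_0}{n\sqrt{2\varepsilon_n}}\int_{\Gamma_{\mathcal P}}f\left|\frac{f''}{f'}\right|^{1/2}\qquad\text{if }n^{2/5}\varepsilon_n\to\infty.\tag{10}$$

*(ii) If $f$ has no tie for $\mathcal P$, then for every sequence $\varepsilon_n\to0$,*

$$R_n^{\mathcal P}(f;\varepsilon_n)\sim\int_{\Gamma_{\mathcal P}}Q_n(x)\,dx+C_{\mathcal P}(f)\frac{\log n}n.$$

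*In both cases the value is attained asymptotically by an associated kernel of the class $\mathcal P$.*

**Proof.** Here $\rho_n(x)$ denotes the pointwise infimum under (7), and we write $\Psi,\Gamma$ for $\Psi^{\mathcal P},\Gamma_{\mathcal P}$. Put $\sigma_n=\max(n^{-1/5},\sqrt{\varepsilon_n})$. Assumption (H) holds, and $\Xi$ consists of $t_1$, $t_2$ and the zeros of $f'$. These zeros are simple, so the distance $d(x)$ to $\Xi$ satisfies $|f'(x)|\ge c\,d(x)$.

We begin with three properties of (8), for $x\notin\Xi$. First, the choices $\sigma=(q^2n)^{-1/5}$ and $\sigma^2=2\varepsilon_n|f'(x)|/q$ give, for bounded $q$,

$$n\sigma_nQ_n(x;q)\le Cq^{2/5}d(x)^{-1/2}.\tag{11}$$

Second, for fixed $x$ and $q>0$, both terms of (8) are $O\{1/(n\sigma_n)\}$ at the minimizer, and $1/(n\sigma_n)\le\sigma_n^4$. So the minimizer has exact order $\sigma_n$, and $Q_n(x;q)\asymp1/(n\sigma_n)$. Third, replacing $\sigma$ by $\sigma/\sqrt q$ shows that

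$$Q_n(x;q)\le Q_n(x;q')\le\sqrt{q'/q}\;Q_n(x;q),\qquad0<q\le q'.\tag{12}$$

The first three steps prove that

$$n\sigma_n\{\rho_n(x)-Q_n(x)\mathbb 1_\Gamma(x)\}\to0\qquad\text{for almost every }x.\tag{13}$$

In these steps $x\notin\Xi$ is fixed, so (7) applies to it for large $n$.

*First step: a local upper bound.* Consider the tilted Epanechnikov kernel

$$E_{\sigma,\theta}(t)=\frac{3}{4\sqrt5\,\sigma}\left\{1-\frac{(t-x)^2}{5\sigma^2}\right\}_+\{1+\theta\,\mathrm{sign}(t-x)\},\qquad|\theta|\le1.$$

For small $\sigma$ it belongs to $\mathcal M_x$, and

$$A=\frac{3\sqrt5}8\theta\sigma,\qquad\mathbb E(\mathcal Z-x)^2=\sigma^2,\qquad\int E_{\sigma,\theta}^2=\frac{(1+\theta^2)\kappa_0}\sigma.$$

Take $q>|f''(x)|$ and let $\sigma$ be the minimizer in (8). Every $A\in[-\varepsilon_n,\varepsilon_n]$ is then obtained with $\theta=O(\sigma_n)$. The bias is continuous in $A$ and, for large $n$, differs from $Af'(x)$ by at most $q\sigma^2/2$. Hence some such $A$ gives $|\beta|\le\{q\sigma^2/2-\varepsilon_n|f'(x)|\}_+$. By (2), $\rho_n(x)\le\{1+o(1)\}Q_n(x;q)$.

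Now let $q\downarrow|f''(x)|$, using (12) if $f''(x)\ne0$ and (11) otherwise. We obtain

$$\limsup n\sigma_n\{\rho_n(x)-Q_n(x)\}\le0.$$

When $f''(x)=0$ we have $Q_n(x)=0$, and (13) follows. In the next two steps we assume $f''(x)<0$. The case $f''(x)>0$ is obtained by changing the sign of $\psi_x$.

*Second step: targets outside the contact set.* The function $\Psi_x$ is positive in a punctured neighborhood of $x$. If $x\notin\Gamma$, it is negative somewhere. So there is a uniform p.d.f. $H\in\mathcal P_x$ with $\int H\psi_x<0$.

Take $\sigma=\sqrt{\sigma_n}$ and $K=(1-w)E_{\sigma,\theta}+wH$, where $0\le w\le C\sigma^2$. Choose $\theta=\theta(w)=O(\sigma)$ so that $K$ has $A=0$. Then

$$-\beta=\mathbb E\psi_x(\mathcal Z)=(1-w)\sigma^2\{|f''(x)|/2+o(1)\}+w\int H\psi_x.$$

This is continuous in $w$, positive at $w=0$, and negative at $w=C\sigma^2$ if $C$ is large. Some $w$ therefore gives an unbiased kernel. Its MSE is $O\{1/(n\sigma)\}=o\{1/(n\sigma_n)\}$, which proves (13) at $x$.

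*Third step: targets in the contact set.* Let $x\in\Gamma$, so that $\Psi_x\ge0$. Suppose first that $\Psi_x(t)=0$ for some $t\ne x$. We have

$$\partial_x\psi_x(t)=f''(x)(t-x),\qquad\partial_x\int_x^t\psi_x(u)\,du=\tfrac12f''(x)(t-x)^2,$$

and neither derivative is zero. Thus $\Psi_{x'}(t)<0$ for all $x'$ close to $x$ on one side. These points have $f''(x')<0$, so they lie outside $\Gamma$. Consequently $x$ is an endpoint of a component of $\mathbb T\setminus\Gamma$. There are only countably many such targets, and we discard them.

We may now assume that $\Psi_x(t)>0$ for all $t\ne x$. Fix $0<q<|f''(x)|$ and $\eta\in(0,1)$. Choose $\delta_0$ such that $\psi_x(t)\ge q(t-x)^2/2$ and $f(t)\ge(1-\eta)f(x)$ for $|t-x|\le\delta_0$. By compactness, there is $\delta\in(0,\delta_0]$ such that $\Psi_x(t)\ge q\delta^2/2$ for $|t-x|\ge\delta_0$. Then every $K\in\mathcal P_x$ satisfies

$$\mathbb E\psi_x(\mathcal Z)\ge\frac{q\tau^2}2,\qquad\text{where }\tau^2=\mathbb E\min\{(\mathcal Z-x)^2,\delta^2\}.$$

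For $\mathcal P=\mathcal K$ this holds pointwise. For $\mathcal P=\mathcal M$ it holds on each window with endpoint $x$, and Remark 1(iii) applies. Since $\beta=Af'(x)-\mathbb E\psi_x(\mathcal Z)$, the constraint (7) gives

$$|\beta|\ge\{q\tau^2/2-\varepsilon_n|f'(x)|\}_+.$$

If $5\tau^2>\delta^2$, the bias is bounded away from $0$ for large $n$. Otherwise, let $G(t)=\{5\tau^2-(t-x)^2\}_+$. We have $\mathbb EG(\mathcal Z)\ge4\tau^2$ and $\int_{\mathbb R}G^2=\frac{16}{15}(5\tau^2)^{5/2}$. By the Cauchy–Schwarz inequality,

$$\int K^2f\ge(1-\eta)f(x)\,\frac{16\tau^4}{\int_{\mathbb R}G^2}=(1-\eta)\frac{\kappa_0f(x)}{\tau}.$$

In both cases the MSE is at least $(1-\eta)Q_n(x;q)-\|f\|_\infty^2/n$ for large $n$. Together with (12) and the first step, this proves (13).

*Fourth step: integration.* Two windows at $x$ satisfy (7).

* The symmetric window of half-length $\min\{n^{-1/5},d(x)\}$ has $A=0$ and bias $O(n^{-2/5})$.
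* If $\varepsilon_n>0$, take an unbiased window of length $\ell=\min\{d(x),c\sqrt{\varepsilon_nd(x)}\}$. Taylor's formula gives $|Af'(x)|\le C\ell^2$, so $|A|\le\varepsilon_n$ if $c$ is small.

Using the better of the two in (3), we get

$$\rho_n(x)\le\frac C{n\sigma_n\sqrt{d(x)}}+\frac C{nd(x)}.\tag{14}$$

When $d(x)<1/n$, a window of length $1/n$ has bounded MSE. It can be taken symmetric near an interior point of $\Xi$, and (7) does not apply within $1/n$ of an edge. With (11) and (14), it follows that

$$n\sigma_n\int_{d<\eta}(\rho_n+Q_n)\le C\sqrt\eta+C\sigma_n\log n.$$

In case (i), $\sigma_n\log n\to0$. On $\{d\ge\eta\}$ we may apply bounded convergence to (13). Letting $\eta\to0$ gives

$$R_n^{\mathcal P}(f;\varepsilon_n)=\int_\Gamma Q_n+o\{1/(n\sigma_n)\}.$$

To see that the integral has exact order $1/(n\sigma_n)$, we use Alexandrov's contact-set argument (Gilbarg and Trudinger, 1983, Section 9.1). As $f$ is not affine, it lies somewhere strictly above or below its chord, say above. For every slope $b$ close to that of the chord, $f(t)-bt$ attains its maximum at an interior point. This point lies in $\Gamma_{\mathcal K}$ and has $f'=b$. Hence $\int_\Gamma|f''|\ge|f'(\Gamma)|>0$. Fatou's lemma now gives $\liminf n\sigma_n\int_\Gamma Q_n>0$, and (11) gives the upper bound.

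If $n^{2/5}\varepsilon_n\to0$, the term $\varepsilon_n|f'(x)|$ in (8) is negligible, and minimization gives the integrand of (9). If $n^{2/5}\varepsilon_n\to\infty$, then $Q_n(x)=o(\varepsilon_n^2)$. For $f''(x)\ne0$ the minimizer must then satisfy $\sigma^2\sim2\varepsilon_n|f'(x)/f''(x)|$, which gives the integrand of (10). Dominated convergence, justified by (11), completes the proof of (i).

*Fifth step: proof of (ii).* By (i), and passing to subsequences, we may assume that $\varepsilon_n\ge\log^{-3}n$. Put $\ell_n=c_1\varepsilon_n$, with $c_1>0$ small. Since $\sigma_n\log(1/\ell_n)\to0$, the fourth step shows that

$$\int_{d\ge\ell_n}\rho_n\sim\int_\Gamma Q_n.$$

Near $\xi\in\mathcal E_{\mathcal P}$, the first two steps of the proof of Proposition 3 apply with $\ell_n$ in place of $\eta_n$, because $\ell_n\to0$ and $\log(1/\ell_n)=o(\log n)$. The kernels used there are supported within $C\ell_n$ of $x$, so they satisfy (7) if $c_1$ is small. These targets contribute $\{C_{\mathcal P}(f)+o(1)\}n^{-1}\log n$.

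Finally, let $x$ be within $\ell_n$ of a point $\xi\in\Xi\setminus\mathcal E_{\mathcal P}$, say a local maximum. The window of length $\ell_n$ that starts at $x$ and points away from $\xi$ has average in $[f(x)-C\ell_n,f(x)]$. As there is no tie, the interval $I_x$ in the proof of Proposition 3 can be chosen with $f_{I_x}\ge f(x)+c$. The unbiased mixture of the two uniform p.d.f.s gives weight at most $C\ell_n$ to $I_x$. It therefore has $|A|\le C\ell_n\le\varepsilon_n$ and MSE $O\{1/(n\ell_n)\}$. These targets contribute $O(1/n)$, which proves (ii).

All the upper bounds above remain valid under the extra constraint $\mathbb E(\mathcal Z-x)^2\le\sqrt{\sigma_n}$, since the kernels used satisfy it for large $n$. The last assertion follows from Remark 1. ■

**Remark 2.** With $\mathbb T$ in place of $\Gamma_{\mathcal P}$, formula (9) is the classical asymptotic MISE of the Epanechnikov kernel with asymptotically optimal local bandwidth. Under the assumptions of Proposition 4, *the two values agree if and only if $f$ is convex or concave*.

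Indeed, for such $f$ we have $\Gamma_{\mathcal P}=\mathbb T$. Conversely, equality forces $\{f''\ne0\}\subseteq\Gamma_{\mathcal P}$, since $\Gamma_{\mathcal P}$ is closed. Suppose that $f''$ takes both signs, and take a closest pair $y,z$ from the closures of $\{f''<0\}$ and $\{f''>0\}$. Then $f''=0$ between $y$ and $z$, so $\psi_y=\psi_z$, and this function vanishes between them. Also $\Psi_y^{\mathcal P}\ge0\ge\Psi_z^{\mathcal P}$. It follows that $\psi_y\equiv0$, contrary to the assumption that $f$ is not affine.

### 3.3. Oscillating densities

The finiteness of the number of monotone pieces in (H) matters for mode-dispersion kernels. We call $f$ *$s$-Hölder* if $f^{(k)}$ is Hölder continuous with exponent $s-k$, where $k$ is the largest integer smaller than $s$.

**Proposition 5.** *Let $\mathbb T=[0,1]$ and $s>0$.*

*(i) Every bounded p.d.f. satisfies $R_n^{\mathcal K}(f)\le2\|f\|_\infty(\log n+\|f\|_\infty+1)/n$.*

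*(ii) Every $s$-Hölder p.d.f. satisfies $R_n^{\mathcal M}(f)=O\{(n^{-1}\log n)^{2s/(2s+1)}\}$.*

*(iii) There is a positive $s$-Hölder p.d.f. at which some associated kernel has MISE $O(n^{-1}\log n)$, whereas for all large $n$*

$$R_n^{\mathcal M}(f)\ge c\,n^{-2s/(2s+1)}(\log n)^{-6}.$$

**Proof.** (i) By Ryff (1970), $f=f^*\circ\pi$ almost everywhere, where $f^*$ is nonincreasing and $\pi:[0,1]\to[0,1]$ preserves Lebesgue measure. Let $K^*_y$ be the kernels of Proposition 1(ii) for $f^*$, with $k=1$ and $\delta=0$. The p.d.f.s $K^*_{\pi(x)}\circ\pi$ have the same MISE at $f$.

(ii) On each of $k$ equal intervals, approximate $f$ within $Ck^{-s}$ by a Taylor polynomial. The approximation has $O(k)$ monotone pieces. Apply Proposition 1(ii) with $k\asymp(n/\log n)^{1/(2s+1)}$.

(iii) Let $\omega\not\equiv0$ be an infinitely differentiable $1$-periodic function with values in $[0,1/2]$. Take it zero on $[0,1/2]$ and unimodal on $[1/2,1]$. Let $T_j$ be the union of the dyadic intervals of length $2^{-j}$ contained in $(1/(j+1),1/j)$, so that $|T_j|\asymp j^{-2}$ for large $j$. Put $g(x)=2^{-js}\omega(2^jx)$ on $T_j$ and $g=0$ elsewhere. The bumps of $g$ have disjoint supports, vanish to all orders at their ends, and have uniformly bounded $s$-Hölder norms. Hence

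$$f=\frac{1-g}{\int(1-g)}$$

is an $s$-Hölder p.d.f. with values in $[1/2,2]$.

Choose $j$ with $2^j\asymp n^{1/(2s+1)}$. Consider the targets $x$ in the middle third of $T_j$ with $g(x)=0$. They have measure at least $cj^{-2}$. Let $I$ be a window with such an endpoint $x$ and length at least $2^{-j}$. Then $I\cap T_j$ contains a full period and makes up at least a fraction $|T_j|/3$ of $I$. So $g_I\ge cj^{-2}2^{-js}$.

Now let $K\in\mathcal M_x$. If these windows have weight at least $1/2$ in the mixture of Remark 1(iii), then $|\beta|\ge cj^{-2}2^{-js}$, because $g\ge0$. Otherwise $\mathbb P(|\mathcal Z-x|\le2^{-j})\ge1/2$, and so $\int K^2\ge2^j/8$. In both cases (2) gives an MSE of at least $cj^{-4}n^{-2s/(2s+1)}$. Integration proves the lower bound.

Lastly, there is a countable closed set $S$, containing $0$ and $1$, such that $f$ is monotone on each component of $[0,1]\setminus S$. At distance at least $1/\log n$ from $S$, use an unbiased window of that length, at a total cost of at most $n^{-1}\log n$. On $S$, use any window of that length. Elsewhere use the kernels of (i). By Remark 1(ii), this gives the required associated kernel. ■

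## 4. Illustration of the bounds

### 4.1. Densities with one mode

By Proposition 3 and Table 1, $C_{\mathcal M}(f)\approx0.0429$ for the standard normal density on $\mathbb R$, and $C_{\mathcal M}(f)\approx0.1496$ for the unit exponential density on $[0,\infty)$.

The first simulation model of LK is a normal density with mean $0.5$, truncated to $[0.01,0.5]$ for their boundary study. It has a shoulder at the right edge, and

$$C_{\mathcal M}(f)\approx0.1496\,f(0.01)+0.1077\,f(0.5).$$

In these three cases the mode constraint costs less than one percent, asymptotically, relative to the best of all kernels.

### 4.2. A cubic density

Let $f(x)=\frac12+\frac18(x+x^3)$ on $[-1,1]$. It is increasing and $f(-1)+f(1)=1$, so $C_{\mathcal K}(f)=4/27$ and $C_{\mathcal M}(f)\approx0.1496$. Moreover,

$$\Psi_x^{\mathcal K}(t)=-\tfrac18(t-x)^2(t+2x),\qquad\Psi_x^{\mathcal M}(t)=-\tfrac1{32}(t-x)^2(t+3x).$$

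Thus $\Gamma_{\mathcal K}=\{1/2\le|x|\le1\}$ and $\Gamma_{\mathcal M}=\{1/3\le|x|\le1\}$. After bias reduction the best rate is $n^{-4/5}$. Its constant (9) is smallest for general kernels, strictly larger for kernels with mode at the target, and larger again for the classical Epanechnikov value of Remark 2.

### 4.3. Densities with many modes

For $f(x)=1+\frac12\cos(k\pi x)$ on $[0,1]$, all $k+1$ extrema belong to $\mathcal E_{\mathcal M}$. Hence $C_{\mathcal M}(f)/k\to c_{\mathcal M}(2,2)\approx0.1075$ as $k\to\infty$. On the other hand, Proposition 5(i) gives $R_n^{\mathcal K}(f)\le\{3+o(1)\}n^{-1}\log n$ for every $k$. The relative cost of the mode constraint is therefore unbounded even among analytic densities.

## 5. Concluding remarks

Under (H), no choice of unimodal type and non-random bandwidth in the mode-dispersion principle gives an MISE asymptotically below $C_{\mathcal M}(f)\,n^{-1}\log n$. The bound is attained within the class of Definition 2. For the compactly supported densities of Proposition 4, the term $A$ that bias reduction removes is necessary for any rate faster than $n^{-4/5}$. More precisely, for $4/5<\gamma<1$, an MISE of order $n^{-\gamma}$ requires mean shifts of order at least $n^{-2(1-\gamma)}$, and shifts of that order suffice.

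These statements compare the best members of classes of kernels. They do not say that modifying one given kernel, such as the beta kernel, makes it worse. Nor do they cover data-driven bandwidths or the estimator divided by its total mass. Proposition 4 for unbounded supports, and multivariate versions of our results, are not treated here.

## References

Bertin, K. and Klutchnikoff, N. (2011). Minimax properties of beta kernel estimators. *Journal of Statistical Planning and Inference*, **141**, 2287–2297.

Bertsekas, D.P. and Shreve, S.E. (1978). *Stochastic Optimal Control: The Discrete Time Case*. New York: Academic Press.

Chen, S.X. (1999). Beta kernel estimators for density functions. *Computational Statistics and Data Analysis*, **31**, 131–145.

Chen, S.X. (2000). Probability density function estimation using gamma kernels. *Annals of the Institute of Statistical Mathematics*, **52**, 471–480.

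Dharmadhikari, S. and Joag-Dev, K. (1988). *Unimodality, Convexity, and Applications*. Boston: Academic Press.

Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density. *Theory of Probability and its Applications*, **14**, 153–158.

Gilbarg, D. and Trudinger, N.S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Berlin: Springer.

Hall, P. and Minnotte, M.C. (2002). High order data sharpening for density estimation. *Journal of the Royal Statistical Society B*, **64**, 141–157.

Hazelton, M.L. (1998). Bias annihilating bandwidths for kernel density estimation at a point. *Statistics and Probability Letters*, **38**, 305–309.

Hoffmann, T. and Jones, N.S. (2015). Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

Igarashi, G. and Kakizawa, Y. (2014). Re-formulation of the inverse Gaussian, reciprocal inverse Gaussian, and Birnbaum–Saunders kernel estimators. *Statistics and Probability Letters*, **84**, 235–246.

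Libengué Dobélé-Kpoka, F.G.B. and Kokonendji, C.C. (2017). The mode-dispersion approach for constructing continuous associated kernels. *Afrika Statistika*, **12**(3), 1417–1446.

Ouimet, F. (2026). Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target. arXiv:2602.10103.

Ryff, J.V. (1970). Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications*, **31**, 449–458.

Sain, S.R. and Scott, D.W. (2002). Zero-bias locally adaptive density estimators. *Scandinavian Journal of Statistics*, **29**, 441–460.

Samiuddin, M. and El-Sayyad, G.M. (1990). On nonparametric kernel density estimates. *Biometrika*, **77**, 865–874.

Terrell, G.R. and Scott, D.W. (1992). Variable kernel density estimation. *The Annals of Statistics*, **20**, 1236–1265.

Watson, G.S. and Leadbetter, M.R. (1963). On the estimation of the probability density, I. *Annals of Mathematical Statistics*, **34**, 480–491.

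**Table 1.** The constants (4), rounded to four decimals

| Extremum | $p$ | $\nu$ | $c_{\mathcal K}(p,\nu)$ | $c_{\mathcal M}(p,\nu)$ |
|---|---|---|---|---|
| Edge with nonzero slope | 1 | 1 | 0.1481 | 0.1496 |
| Symmetric interior corner | 1 | 2 | 0.1481 | 0.1491 |
| Edge with a shoulder | 2 | 1 | 0.1073 | 0.1077 |
| Nondegenerate interior extremum | 2 | 2 | 0.1073 | 0.1075 |
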